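\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\newcommand{\Vb}{\overline V}
\newcommand{\tn}{\widetilde n}
\newcommand{\tmu}{\widetilde\mu}
\newcommand{\one}{\mathbf 1}

\title{An exact attenuation law for graph-regularized RNA velocity on random proximity graphs near developmental bifurcations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Laplacian smoothing of RNA velocity can blur the difference between two daughter lineages. Meng and Wang proved that the resulting branch-contrast error persists in a quotient model, where the graph is cut into isolated bins with uniform cross-branch degrees and block-constant velocities. They left the full random graph open. We solve this problem. For branch separations in their range, the full estimator is consistent for the contrast if and only if $\rho Nh\to0$, where $\rho$ is the regularization parameter, $N$ the sample size and $h$ the bandwidth. It loses the entire contrast when $\rho Nh\to\infty$. In the latter regime we also obtain an asymptotically exact risk formula for every bounded ratio of separation to bandwidth. It has the form of the two-block formula, with the block sizes replaced by capacities, which we compute. This gives a necessary and sufficient condition for consistency, sharp separation thresholds for indicator and Gaussian kernels, and the spatial profile of the bias. It also exhibits a regime in which the quotient model loses the whole contrast while the full estimator is consistent.
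\end{abstract}

\section{Introduction}

RNA velocity assigns a direction of transcriptional change to each cell in a single-cell sequencing experiment \cite{lamanno,bergen}. The raw estimates are noisy, so they are usually averaged over a neighborhood graph, and this averaging can affect the biological conclusions \cite{gorin}.

On a smooth state space, Laplacian smoothing has both mean-square and uniform error guarantees \cite{green,gtm}. At a junction, the graph Laplacian has a different pointwise scaling \cite{belkin}. When manifolds of equal dimension meet in codimension one, its continuum limit couples the pieces \cite{lu,bungert}. The pieces decouple in the limit if the edges between them are sufficiently sparse \cite{gthl}. These results on junctions concern operators, energies and spectra for a fixed geometry. They do not give the error of a smoother in a shrinking neighborhood of a branch point.

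Meng and Wang \cite{mw} studied this error for two daughter branches whose starting points are a distance $2\varepsilon_N$ apart. Their Theorem~6 shows that a graph of bandwidth $h_N$ keeps a positive local fraction of cross-branch weight when $\lim\varepsilon_N/h_N<1/2$. Their main result, Theorem~7, bounds the branch-contrast risk from below in a quotient model. In that model each bin is smoothed separately, the velocity is constant on each of the two blocks of a bin, and all cells in a block have the same cross-branch degree. A bin with block sizes $n_\pm$ and cross-branch mass $\beta$ then retains the fraction
\begin{equation}
\frac1{1+\rho c},\qquad c=\beta\,(n_+^{-1}+n_-^{-1}),
\label{eq:quotient}
\end{equation}
of its contrast. They point out that a further argument is needed for the full random graph. The difficulty is that a bin of width $h_N$ typically has as much weight, in order of magnitude, on its outgoing edges as on its internal ones. Removing the outgoing edges is therefore not a small perturbation.

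We analyze the full estimator without any of the three restrictions. Put $\tau_N=\rho_NNh_N$. In the geometric regime of \cite{mw}, Theorem~\ref{thm:full} shows that the contrast is estimated consistently exactly when $\tau_N\to0$, and that it is erased when $\tau_N\to\infty$. The theorem also covers $k$-nearest-neighbor graphs. Since $\tau_N\to\infty$ is necessary for removing the noise from individual cells, no choice of $\rho_N$ estimates the velocities consistently near the branch point.

Our main result, Theorem~\ref{thm:main}, removes the restriction $\varepsilon_N/h_N<1/2$ and identifies the risk. For a true contrast $\Delta^\star$ and $\tau_N\to\infty$, it takes the form
\[
\cR_N=\Big(\frac{\kappa_N}{1+\kappa_N}\Big)^2\|\Delta^\star\|^2+o_P(1),
\qquad
\kappa_N=\rho_N\beta_N\,(\tn_+^{-1}+\tn_-^{-1}).
\]
Here $\beta_N$ is the cross-branch mass of the observed graph and $\tn_\pm$ are effective branch sizes. Whether or not $\tau_N$ diverges, consistency is equivalent to $\kappa_N\to0$. The effective sizes can exceed the bin sizes by a factor of order $\sqrt{\tau_N}$. As a result, the quotient criterion does not transfer to the full graph in general, and we give an explicit counterexample.

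Several of the ideas have precedents. The effective sizes are capacities, and reducing a reversible chain by equilibrium potentials is a standard method in metastability \cite{bovier}. We also use maximum principles for electrical networks \cite{doyle} and the classical Caccioppoli cutoff argument; maximum principles were applied to graph regression in \cite{gtm}. Koke \cite{koke} proves resolvent convergence to a coarsened graph when the weights inside fixed clusters diverge. The three regimes $\kappa_N\to0$, $\kappa_N\asymp1$ and $\kappa_N\to\infty$ parallel the reflecting, semipermeable and transparent limits of a walk with a slow bond \cite{erhard}; see also \cite{lejay,forien}. Our contribution is the attenuation law for the sampled graph, where the barrier is random and the branches need not be connected. As in \cite{mw}, we take the initial velocity estimate as given.

\section{Mathematical models}

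We use the bifurcation model of \cite{mw} and allow additional branches. The symbol $\|\cdot\|$ denotes the Euclidean norm. Limits of random quantities are in probability, and ``with high probability'' means with probability tending to one. We often omit the index $N$.

\subsection{Branch geometry and sampled velocity field}

Let $\cB$ be a finite set of branch labels containing $+$ and $-$. Branch $b$ is the segment
\[
\gamma_{b,N}(s)=(\iota_bs,\ z_{b,N}+s\theta_b)\in\R\times\R^{p-1},\qquad s\in[0,\ell],
\]
where $\iota_b=1$ for a daughter, $\iota_b=-1$ for a parent, and the vectors $(\iota_b,\theta_b)$ are fixed and distinct. Set $\lambda_b=(1+\|\theta_b\|^2)^{1/2}$ and $2\varepsilon_N=\max_{b,b'}\|z_{b,N}-z_{b',N}\|$. For some $c>0$,
\begin{align}
\|\gamma_b(s)-\gamma_{b'}(s')\|&\ge|s-s'|&&\text{for all }b,b',\label{eq:geom1}\\
\|\gamma_b(s)-\gamma_{b'}(s')\|&\ge c(s+s')-2\varepsilon_N&&\text{for }b\ne b'.\label{eq:geom2}
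\end{align}
The \emph{two-daughter model} of \cite{mw} is the case $\cB=\{+,-\}$ and $\gamma_\pm(s)=(s,\pm\varepsilon_N+\theta_\pm s,0_{p-2})$, with scalars $\theta_+\ne\theta_-$.

The cells are $X_i=\gamma_{B_i}(s_i)$, $1\le i\le N$, where the pairs $(B_i,s_i)$ are independent and identically distributed. Label $b$ has probability $\pi_b>0$. Given $B_i=b$, the position $s_i$ has density $f_b\le f_{\max}$, and $f_b\ge f_{\min}>0$ on some interval $[0,s_0]$. Let $\cI_b=\{i:B_i=b\}$.

The true velocities are $V_i^\star=v_{B_i}(s_i)\in\R^q$, where each $v_b$ is bounded, measurable and continuous at $0$. Put $\mu_b=v_b(0)$ and assume $\Delta^\star=\mu_+-\mu_-\ne0$. We observe $\widehat V^{(0)}=V^\star+\Xi$. Conditional on the cells, $\Xi$ is centered and $\operatorname{Cov}(\operatorname{vec}\Xi)\preceq\sigma^2I$.

\subsection{Cell-state graph and regularized estimator}

Let $K:[0,\infty)\to[0,\infty)$ be nonincreasing, with $K(1)>0$ and $\int_0^\infty r^2K(r)\,dr<\infty$. The \emph{kernel graph} has weights $w_{ij}=K(\|X_i-X_j\|/h)$. More generally, a symmetric graph built from the cells is \emph{admissible} if, for some $k_0>0$ and with high probability,
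\[
k_0\one\{\|X_i-X_j\|\le h\}\le w_{ij}\le K(\|X_i-X_j\|/h)\qquad\text{for all }i,j.
\]
We set $w_{ii}=K(0)$ and $d_i=\sum_jw_{ij}$. The loops do not change the Laplacian $L=D-W$. Compared with \cite[Theorem~6]{mw}, we have added a decaying upper bound on the weights and have extended the upper bound on $f_b$ to the whole branch.

The sequences $h_N>0$ and $\rho_N\ge0$ are deterministic. Throughout,
\[
h_N\to0,\qquad \nu_N:=Nh_N\to\infty,\qquad \tau_N:=\rho_N\nu_N .
\]

Nearest-neighbor graphs fit this framework. Suppose that the densities are bounded below on $[0,\ell]$, that $k/\log N\to\infty$ and $k/N\to0$, and take $h=ck/N$ with $c$ small. A ball of radius $r\le\ell$ about a cell has probability of order $r$. By Chernoff's inequality and a union bound, all $k$-th neighbor distances lie in $(h,Ch]$ with high probability. The symmetric $k$-nearest-neighbor graph with unit weights is thus admissible, with $K=\one_{[0,C]}$.

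The estimator and its conditional mean are
\[
\widehat V=S\widehat V^{(0)},\qquad \Vb=SV^\star,\qquad S=(I+\rho L)^{-1},
\]
where $L$ is the Laplacian of the whole graph. With $M=I+\rho D$,
\begin{equation}
S=\sum_{k\ge0}(\rho M^{-1}W)^kM^{-1}.
\label{eq:neumann}
\end{equation}
Hence $S$ has nonnegative entries. It is symmetric and $S\one=\one$.

\subsection{Branch-contrast risk}

Define $A_b(R)=\{i\in\cI_b:s_i\le Rh\}$ and $A(R)=\bigcup_bA_b(R)$. Fix any $a>0$ and write $A_b=A_b(a)$ and $A=A(a)$. Choose nonempty bins $\cI_{r,\pm}\subseteq A_\pm$ of sizes $n_{r,\pm}$, and weights $\omega_r\ge0$ that sum to one. Both may depend on the cells. Let $\Delta_r(V)$ be the mean of $V$ over $\cI_{r,+}$ minus its mean over $\cI_{r,-}$. The conditional risk for the loss of \cite{mw} is
\[
\cR_N=\E\Big[\sum_r\omega_r\|\Delta_r(\widehat V)-\Delta_r(V^\star)\|^2\ \Big|\ \text{cells}\Big].
\]
We assume $\sum_r\omega_r(n_{r,+}^{-1}+n_{r,-}^{-1})\to0$, so that the unsmoothed contrast is consistent. Since $S$ is a contraction, the variance part of $\cR_N$ is at most $q\sigma^2$ times this sum. Moreover, $\Delta_r(V^\star)\to\Delta^\star$ uniformly in $r$. Therefore
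\begin{equation}
\cR_N=\sum_r\omega_r\|\Delta_r(\Vb)-\Delta^\star\|^2+o_P(1).
\label{eq:risk}
\end{equation}
The risk is bounded, so its limits in probability also hold in mean. Our lower bounds on $\cR_N$ come from the bias alone and need neither the covariance bound nor the condition on bin sizes.

\subsection{Effective branch sizes}

Let $L_b$ be the Laplacian of the subgraph induced by $\cI_b$. The equilibrium potential $\varphi_b\in\R^{\cI_b}$ is defined by
\[
\varphi_b=1\ \text{ on }A_b,\qquad (I+\rho L_b)\varphi_b=0\ \text{ on }\cI_b\setminus A_b .
\]
Thus $\varphi_b(i)\in[0,1]$ is the probability that a walk on $\cI_b$, started at $i$ and jumping at rates $\rho w_{jk}$, reaches $A_b$ before an independent unit exponential time. The vector $\zeta_b=(I+\rho L_b)\varphi_b$ is nonnegative and supported on $A_b$. We define the \emph{effective size} and the \emph{effective velocity} of branch $b$ by
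\[
\tn_b=\sum_{i\in\cI_b}\varphi_b(i),\qquad
\tmu_b=\frac1{\tn_b}\sum_{i\in\cI_b}\varphi_b(i)V_i^\star .
\]
Let $Q_b(\psi)=\psi^\top(I+\rho L_b)\psi$. Since $L_b\one=0$ and $\zeta_b$ is supported on $A_b$,
\begin{equation}
\tn_b=\one^\top\zeta_b=Q_b(\varphi_b),\qquad
Q_b(\psi)=\tn_b+Q_b(\psi-\varphi_b)\quad\text{whenever }\psi=1\text{ on }A_b .
\label{eq:capacity}
\end{equation}
Finally, set
\[
\beta_{bb'}=\sum_{i\in\cI_b,\,j\in\cI_{b'}}w_{ij},\qquad
\beta=\beta_{+-},\qquad
\kappa=\rho\beta\,(\tn_+^{-1}+\tn_-^{-1}).
\]

\section{Results}

\subsection{Block reduction of an arbitrary graph}

We begin with a deterministic statement. It holds for every weighted graph, every partition $(\cI_b)$ of its vertices and all nonempty sets $A_b\subseteq\cI_b$. For sets $A_b'$ with $A_b\subseteq A_b'\subseteq\cI_b$, let
\[
\Omega=\sum_b\max_{i,j\in A_b'}\|\Vb_i-\Vb_j\|,\qquad
D^\star=\max_{i,j}\|V_i^\star-V_j^\star\| .
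\]
Let $(U_b)$ be the solution of the block system
\begin{equation}
\tn_b(U_b-\tmu_b)+\rho\sum_{b'\ne b}\beta_{bb'}(U_b-U_{b'})=0,\qquad b\in\cB .
\label{eq:block}
\end{equation}

\begin{theorem}[Block reduction without uniform degrees]
\label{thm:block}
\leavevmode
\begin{enumerate}
\item[(i)] If both ends of every cross-branch edge lie in $\bigcup_bA_b$, then $\|\Vb_i-U_b\|\le|\cB|\,\Omega$ for all $b$ and all $i\in A_b$.
\item[(ii)] Let $\cB=\{+,-\}$, with no condition on the edges, and define
\[
\vartheta=1-\frac1\beta\sum_{i\in A_+',\,j\in A_-'}w_{ij}\min\{\varphi_+(i),\varphi_-(j)\},
\]
with $\vartheta=0$ if $\beta=0$. Then, for all $i\in A_+'$ and $j\in A_-'$,
\[
\Big\|\Vb_i-\Vb_j-\frac{\tmu_+-\tmu_-}{1+\kappa}\Big\|\le2\Omega+2\vartheta D^\star .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By projecting on a unit vector we may assume $q=1$. Write $u=\Vb$ and $y_b=\zeta_b^\top u/\tn_b$, which is a weighted average of $u$ over $A_b$. Multiplying the rows of $(I+\rho L)u=V^\star$ indexed by $\cI_b$ by $\varphi_b$ and summing gives
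\begin{equation}
\tn_b(y_b-\tmu_b)+\rho\sum_{i\in\cI_b,\,j\notin\cI_b}w_{ij}\varphi_b(i)(u_i-u_j)=0 .
\label{eq:flux}
\end{equation}

In case (i), $\varphi_b(i)=1$ in every nonzero term. The terms with $j\in\cI_{b'}$ sum to $\beta_{bb'}(y_b-y_{b'}-r_{bb'})$, where $r_{bb'}=-r_{b'b}$ and $|r_{bb'}|$ is at most the sum of the oscillations of $u$ on $A_b$ and $A_{b'}$. Let $H$ be the matrix of Eq.~\eqref{eq:block} and let $\delta_b$ be the coordinate vectors. Then
\[
y-U=\sum_{\{b,b'\}}r_{bb'}\,x^{bb'},\qquad Hx^{bb'}=\rho\beta_{bb'}(\delta_b-\delta_{b'}).
\]
We claim that $x=x^{bb'}$ has entries in $[-1,1]$. Suppose $x\ne0$. Summing its equations gives $\sum_k\tn_kx_k=0$, so $x$ takes both signs. The vector $Hx$ is positive at a positive maximum of $x$ and negative at a negative minimum. The maximum is therefore at $b$ and the minimum at $b'$. Equation $b$ now gives $\rho\beta_{bb'}\ge\rho\beta_{bb'}(x_b-x_{b'})$, which proves the claim. Hence $|y_b-U_b|\le(|\cB|-1)\Omega$, and (i) follows from $|u_i-y_b|\le\Omega$.

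In case (ii), put $y=y_+-y_-$ and
\[
F_+=\sum w_{ij}\varphi_+(i)(u_i-u_j),\qquad F_-=\sum w_{ij}\varphi_-(j)(u_i-u_j),
\]
with sums over $\cI_+\times\cI_-$. For $\varphi\in[0,1]$, the quantity $|\varphi(u_i-u_j)-y|$ is at most $\Omega+(1-\varphi)D^\star$ on $A_+'\times A_-'$, and at most $2D^\star$ elsewhere. Thus $|F_\pm-\beta y|\le\beta(\Omega+2\vartheta D^\star)$. By Eq.~\eqref{eq:flux},
\[
y+\rho F_+/\tn_++\rho F_-/\tn_-=\tmu_+-\tmu_- .
\]
Consequently $|(1+\kappa)y-(\tmu_+-\tmu_-)|\le\kappa(\Omega+2\vartheta D^\star)$. Divide by $1+\kappa$ and use $|u_i-u_j-y|\le\Omega$.
\end{proof}

In a bin of the quotient model, $\Vb$ is block-constant. Taking $A_b=\cI_b$ gives $\Omega=\vartheta=0$ and recovers Eq.~\eqref{eq:quotient}. In general the constants in Theorem~\ref{thm:block} do not depend on $\rho$ or on the weights. It is therefore enough to show that $\Vb$ is nearly constant on each branch in the region where the branches are in contact.

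\subsection{Branch error on the full proximity graph}

The next theorem treats the geometric regime of \cite{mw}.

\begin{theorem}[Branch-contrast error on the full graph]
\label{thm:full}
Let the graph be admissible, and suppose $\limsup_N\varepsilon_N/h_N<1/2$.
\begin{enumerate}
\item[(i)] If $\tau_N\to0$, then $\cR_N\to0$.
\item[(ii)] If $\tau_N\to\infty$, then $\max_{i,j\in A}\|\Vb_i-\Vb_j\|\to0$ and $\cR_N\to\|\Delta^\star\|^2$.
\item[(iii)] Suppose $0\le\langle\mu_b-\mu_-,\Delta^\star\rangle\le\|\Delta^\star\|^2$ for all $b$, which always holds in the two-daughter model. There are $c>0$ and an integer $m\ge1$ such that, for every sequence $\rho_N$,
\[
\cR_N\ge\Big(\frac{c\,\tau_N}{1+\tau_N}\Big)^{2m}\|\Delta^\star\|^2-o_P(1).
\]
One can take $m=1$ if $a$ is sufficiently small.
\end{enumerate}
In particular, in the two-daughter model, $\cR_N\to0$ if and only if $\rho_NNh_N\to0$.
\end{theorem}

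\begin{proof}
See Appendix~\ref{app:full}.
\end{proof}

In part (i), the noise is removed by averaging over the bins. For individual cells there is no consistent regime.

\begin{corollary}[Inconsistency for every regularization parameter]
\label{cor:tuning}
In the setting of Theorem~\ref{thm:full}, suppose $\operatorname{Cov}(\operatorname{vec}\Xi)=\sigma^2I$ with $\sigma>0$. Then
\[
\liminf_{N\to\infty}\ \inf_{\rho\ge0}\ \E\Big[\frac1{\max\{|A|,1\}}\sum_{i\in A}\|\widehat V_i-V_i^\star\|^2\Big]>0 .
\]
\end{corollary}

\begin{proof}
Otherwise the expectation tends to zero along a subsequence, for some $\rho_N$. We may assume that $\tau_N$ is bounded or tends to infinity. In the first case, Eq.~\eqref{eq:neumann} and Lemma~\ref{lem:sampling}(b) show that, with high probability, every $i\in A$ has conditional variance at least $q\sigma^2S_{ii}^2\ge q\sigma^2(1+C\tau_N)^{-2}$. In the second case, Theorem~\ref{thm:full}(ii) gives a bias of at least $\|\Delta^\star\|/2-o_P(1)$ throughout $A_+$ or throughout $A_-$. Each of these sets is a positive fraction of $A$ by Lemma~\ref{lem:sampling}(a). Both cases give a contradiction.
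\end{proof}

\subsection{Exact attenuation and the consistency threshold}

\subsubsection{Asymptotics of the effective sizes}

The effective sizes have a closed form under the following condition.
\begin{enumerate}
\item[(H)] Each $f_b$ is continuous at $0$, $Nh_N/\log N\to\infty$, and $\rho_NNh_N^3\to0$.
\end{enumerate}
Define
\[
\bar f_b=\pi_bf_b(0),\qquad
\Gamma_b=\lambda_b^{-3}\int_0^\infty r^2K(r)\,dr,\qquad
\xi_b=h\sqrt{\tau\bar f_b\Gamma_b}.
\]
The last requirement in (H) says that the smoothing length $\xi_b$ tends to zero.

\begin{theorem}[Effective branch size]
\label{thm:size}
For the kernel graph, assume (H) and $\tau_N\to\infty$. Then, for any sequence $\varepsilon_N$,
\[
\tn_b=(1+o_P(1))\,N\bar f_b\,\xi_b,\qquad
\tmu_b\to\mu_b,\qquad
\sum_{i\in\cI_b}\big(\varphi_b(i)-e^{-s_i/\xi_b}\big)^2=o_P(N\xi_b).
\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:size}.
\end{proof}

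\subsubsection{The attenuation law}

We can now state the main result.

\begin{theorem}[Exact attenuation on the random graph]
\label{thm:main}
Consider the kernel graph in the two-daughter model. Suppose either that $\varepsilon_N=O(h_N)$, or that $K(r)=e^{-r^2/2}$, $\theta_-<0<\theta_+$ and $\varepsilon_N$ is arbitrary.
\begin{enumerate}
\item[(i)] If $\tau_N\to\infty$, then
\[
\max_{i\in A_+,\,j\in A_-}\Big\|\Vb_i-\Vb_j-\frac{\tmu_+-\tmu_-}{1+\kappa_N}\Big\|\to0 .
\]
\end{enumerate}
Suppose in addition that $v_+$ and $v_-$ are constant, or that (H) holds.
\begin{enumerate}
\item[(ii)] If $\tau_N\to\infty$, then
\[
\cR_N=\Big(\frac{\kappa_N}{1+\kappa_N}\Big)^2\|\Delta^\star\|^2+o_P(1).
\]
\item[(iii)] With no further condition on $\tau_N$, we have $\cR_N\to0$ if and only if $\kappa_N\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The theorem does not require $\beta_N$ to concentrate, so it applies even when only a few edges join the branches. For constant velocities, the only lower bound needed on the bandwidth is $Nh_N\to\infty$, which allows disconnected graphs. Under (H) and $\tau_N\to\infty$, Theorem~\ref{thm:size} turns the criterion into
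\[
\cR_N\to0\quad\Longleftrightarrow\quad\frac{\sqrt{\tau_N}\,\beta_N}{(Nh_N)^2}\to0 .
\]
The quotient criterion for a bin of width $ah_N$ containing the cross-branch edges has $\tau_N$ in place of $\sqrt{\tau_N}$. The difference arises because the edges leaving the bin spread the cross-branch influence over order $Nh_N\sqrt{\tau_N}$ cells.

\subsubsection{Parent branches and the spatial extent of the bias}

Suppose that $K$ has compact support and $\varepsilon_N=O(h_N)$. By Eq.~\eqref{eq:geom2}, we can fix $a$ so large that both ends of every cross-branch edge lie in $A$.

\begin{theorem}[Several branches]
\label{thm:multi}
In this setting, consider the kernel graph with any finite $\cB$, and let $\tau_N\to\infty$. Let $(U_b)$ solve Eq.~\eqref{eq:block}.
\begin{enumerate}
\item[(i)] For every $b$, $\max_{i\in A_b}\|\Vb_i-U_b\|\to0$.
\item[(ii)] If (H) holds and $v_b$ is constant, then
\[
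\sum_{i\in\cI_b}\big\|\Vb_i-\mu_b-e^{-s_i/\xi_b}(U_b-\mu_b)\big\|^2=o_P(N\xi_b).
\]
\item[(iii)] If (H) holds and $\limsup\varepsilon_N/h_N<1/2$, then every $U_b$ converges to
\[
\frac{\sum_{k\in\cB}(\bar f_k/\lambda_k)^{3/2}\mu_k}{\sum_{k\in\cB}(\bar f_k/\lambda_k)^{3/2}} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take $A_b'=A_b$. Lemma~\ref{lem:flat}(b), applied to each coordinate of $V^\star$ after an affine rescaling, gives $\Omega\to0$. Part (i) follows from Theorem~\ref{thm:block}(i).

For (ii), let $g_i=\Vb_i-\mu_b-\varphi_b(i)(U_b-\mu_b)$. Then $(I+\rho L_b)g=0$ off $A_b$, and $\|g_i\|\le|\cB|\Omega$ on $A_b$. The maximum principle, applied to each projection of $g$, gives $\|g_i\|\le|\cB|\Omega\,\varphi_b(i)$ on $\cI_b$. Hence $\sum_i\|g_i\|^2=o_P(\tn_b)$. Since $U_b=O_P(1)$ by (i), Theorem~\ref{thm:size} completes the argument.

For (iii), part (i) and Theorem~\ref{thm:full}(ii) show that the $U_b$ agree up to $o_P(1)$. Summing Eq.~\eqref{eq:block} gives $\sum_b\tn_bU_b=\sum_b\tn_b\tmu_b$. Now apply Theorem~\ref{thm:size}.
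\end{proof}

Thus the cross-branch edges lie within $O(h)$ of the branch point, while the bias they cause extends over a distance of order $h\sqrt\tau$.

\subsection{Separation thresholds for two standard kernels}

\begin{corollary}[Explicit thresholds]
\label{cor:kernels}
For the kernel graph in the two-daughter model, assume (H) and $\tau_N\to\infty$.
\begin{enumerate}
\item[(i)] Let $K=\one_{[0,1]}$, $\theta_\pm=\pm\theta$ with $\theta>0$, and $\bar f_\pm=\bar f$. Suppose $2\varepsilon_N=(1-\alpha_N)h_N$, where $\alpha_N\to0$ and $\nu_N\alpha_N\to\infty$. Then Theorem~\ref{thm:main}(ii) holds with
\[
\kappa_N=(1+o_P(1))\,\frac{(3\bar f)^{1/2}(1+\theta^2)^{3/4}}{\theta^2}\,\alpha_N^2\sqrt{\tau_N}.
\]
\item[(ii)] Let $K(r)=e^{-r^2/2}$ and $\theta_-<0<\theta_+$. Then
\[
\cR_N\to\begin{cases}
\|\Delta^\star\|^2,&\text{if }\limsup\varepsilon_N/(h_N\sqrt{\log\tau_N})<1/2,\\
0,&\text{if }\liminf\varepsilon_N/(h_N\sqrt{\log\tau_N})>1/2 .
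\end{cases}
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Cells at positions $th$ and $t'h$ on opposite branches are adjacent exactly when
\[
(t-t')^2+\big(1-\alpha+\theta(t+t')\big)^2\le1 .
\]
The condition $\theta(t+t')\le\alpha$ is necessary for this, and $\theta(t+t')\le\alpha-\alpha^2/\theta^2$ is sufficient. Approximate these triangles by finitely many grid squares of side $\delta\alpha$, with $\delta$ fixed. On either branch, each grid interval contains $(1+o_P(1))\bar f\delta\alpha\nu$ cells. Letting $\delta\to0$ gives $\beta=(1+o_P(1))\bar f^2\nu^2\alpha^2/(2\theta^2)$. Apply Theorem~\ref{thm:size} with $\Gamma_\pm=(1+\theta^2)^{-3/2}/3$.

(ii) By Theorem~\ref{thm:size}, $\kappa$ is asymptotic to a positive constant times $\sqrt\tau\,\beta/\nu^2$. Eq.~\eqref{eq:gauss} in Appendix~\ref{app:main} then gives $\kappa\to\infty$ in the first case and $\kappa\to0$ in the second.
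\end{proof}

Part (i) shows that the quotient conclusion can fail on the full graph even when all its hypotheses hold exactly. Take constant velocities and
\[
h_N=N^{-1/2},\qquad\rho_N=1,\qquad\alpha_N=N^{-1/4}.
\]
Use a single bin, consisting of the cells with $s_i\le\alpha h/(4\theta)$. For large $N$, the graph induced on this bin is complete with unit weights, so its cross-branch degrees are exactly uniform on each block. Its quotient conductance is $c=n_++n_-\to\infty$. By Eq.~\eqref{eq:quotient}, the bin-restricted estimator of \cite{mw} loses the whole contrast. On the full graph, $\kappa_N$ is of order $N^{-1/4}$, and $\cR_N\to0$ for the same bin.

\appendix

\section{Sampling and regularity estimates}
\label{app:est}

Write $t_i=s_i/h$ and $\cE(u)=u^\top Lu$. The density of $t_i$ is at most $hf_{\max}$, and $w_{ij}\le K(|t_i-t_j|)$ by Eq.~\eqref{eq:geom1}. We take $R$ to be a multiple of $a$.

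A \emph{mesh} is a number $\eta\le1/(2\max_b\lambda_b)$ such that $a/\eta$ is a positive integer. A \emph{box} is a set $\{i\in\cI_b:k\eta<t_i\le(k+1)\eta\}$ with $k\ge0$. The mean of $u$ over a box $P$ is $\bar u_P$. Two boxes are \emph{linked} if all weights between them are at least $k_0$. In an admissible graph, each box is linked to itself and to its neighbors on the same branch. We use the cutoff
\[
\chi_T(i)=\min\{1,(2-t_i/T)_+\}.
\]
The constants $c,C$ in this appendix do not depend on $N,\rho,\varepsilon,R,\eta$ or $\delta$.

\begin{lemma}
\label{lem:sampling}
Let the graph be admissible. Fix $R$, a mesh $\eta$, and $\delta>0$. There is a deterministic $R'>R$ such that (a)--(d) hold with high probability.
\begin{enumerate}
\item[(a)] Every box in $A(R)$ contains between $c\eta\nu$ and $C\eta\nu$ cells.
\item[(b)] For $i\in A_b(R)$, we have $c\nu\le\sum_{j\in\cI_b}w_{ij}\le d_i\le C\nu$.
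\item[(c)] For $i\in A(R)$, we have $\sum_{j\notin A(R')}w_{ij}\le\delta\nu$.
\item[(d)] For the kernel graph, $\sum_j|w_{ij}-w_{i'j}|\le C\sqrt\eta\,\nu$ whenever $i,i'$ share a box in $A(R)$.
\end{enumerate}
Moreover, for every deterministic sequence $T=T_N\ge1$,
\begin{equation}
\|\chi_T\|^2=O_P(T\nu),\qquad\cE(\chi_T)=O_P(\nu^2/T).
\label{eq:cutoff}
\end{equation}
\end{lemma}

\begin{proof}
A sum of independent variables in $[0,C]$ with mean $O(\nu)$ has variance $O(\nu)$, so it differs from its mean by $o_P(\nu)$. We apply this to finitely many sums. The box counts give (a). Using one fixed mesh, they also give the lower bound in (b). For the upper bound, use $w_{ij}\le K((|t_j-k|-1)_+)$ with $k=\lfloor t_i\rfloor\le R$. For (c), use $w_{ij}\le K(t_j-R)$; the resulting sum has mean at most $f_{\max}\nu\int_{R'-R}^\infty K$.

For (d), let $x$ be the midpoint of the segment carrying the box, let $r_j=\|X_j-x\|/h$, and put $\eta'=\eta\max_b\lambda_b\le1$. With $r(y)=\sup\{r:K(r)>y\}$, monotonicity gives
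\[
|w_{ij}-w_{i'j}|\le K((r_j-\eta')_+)-K(r_j+\eta')\le\int_0^{K(0)}\one\{|r_j-r(y)|\le\eta'\}\,dy .
\]
Any line meets a spherical shell with radii $(r-\eta')_+$ and $r+\eta'$ in a set of length at most
\[
2\sqrt{(r+\eta')^2-(r-\eta')_+^2}\le4\sqrt{\eta'}\,(r+1).
\]
Since $\int_0^{K(0)}r(y)\,dy=\int_0^\infty K<\infty$, the sum over $j$ of the upper bounds has mean at most $C\sqrt\eta\,\nu$. This proves (d).

Finally, $\E\|\chi_T\|^2\le2f_{\max}T\nu$, and
\[
\cE(\chi_T)\le T^{-2}\sum_{i\ne j}\one\{t_i\le2T\}\,K(|t_i-t_j|)(t_i-t_j)^2 .
\]
The right side has mean at most $C\nu^2/T$. Markov's inequality gives Eq.~\eqref{eq:cutoff}.
\end{proof}

We record three inequalities. The first two hold on the event of Lemma~\ref{lem:sampling}. The equation $u=Sv$ reads
\begin{equation}
(1+\rho d_i)u_i=v_i+\rho\sum_jw_{ij}u_j .
\label{eq:mean}
\end{equation}
If $v\ge0$ and $P,P'\subseteq A(R)$ are linked, then (a) and (b) give
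\begin{equation}
\min_{P'}u\ge c\eta\,\frac{\tau}{1+\tau}\,\bar u_P .
\label{eq:harnack}
\end{equation}
Subtracting the equations at $i$ and $i'$ yields
\[
(1+\rho d_i)(u_i-u_{i'})=v_i-v_{i'}+\rho\sum_j(w_{ij}-w_{i'j})(u_j-u_{i'}).
\]
Hence, for the kernel graph, if $0\le u\le1$ and Eq.~\eqref{eq:mean} holds at two cells $i,i'$ of one box in $A(R)$, then
\begin{equation}
|u_i-u_{i'}|\le\frac{|v_i-v_{i'}|}{1+c\tau}+C\sqrt\eta .
\label{eq:equi}
\end{equation}
Lastly, expanding the squares edge by edge shows that, for $0\le u\le1$ and any $\chi$,
\begin{equation}
\cE(\chi u)=\sum_i\chi_i^2u_i(Lu)_i+\sum_{i<j}w_{ij}u_iu_j(\chi_i-\chi_j)^2
\le\sum_i\chi_i^2u_i(Lu)_i+\cE(\chi).
\label{eq:cacc}
\end{equation}

\begin{lemma}
\label{lem:flat}
Let $\tau\to\infty$ and fix $R$. Let $v\in[0,1]^N$, possibly depending on the cells, and put $u=Sv$.
\begin{enumerate}
\item[(a)] For an admissible graph, a fixed mesh and linked boxes $P,P'\subseteq A(R)$, the mean of $(u_i-u_j)^2$ over $P\times P'$ tends to zero.
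\item[(b)] For the kernel graph, $\max_{i,j\in A_b(R)}|u_i-u_j|\to0$ and $\min_{A_b(R)}\varphi_b\to1$ for each $b$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $u_i(Lu)_i=u_i(v_i-u_i)/\rho\le1/\rho$. Eqs.~\eqref{eq:cacc} and \eqref{eq:cutoff} with $T=\sqrt\tau$ give, for large $N$,
\[
\frac12\sum_{i,j\in A(R)}w_{ij}(u_i-u_j)^2\le\rho^{-1}\|\chi_T\|^2+\cE(\chi_T)=O_P(\nu^2/\sqrt\tau).
\]
Together with Lemma~\ref{lem:sampling}(a), this proves (a).

By (a), the finitely many box means in $A_b(R)$ agree up to $o_P(1)$. Eq.~\eqref{eq:equi} then bounds the oscillation of $u$ on $A_b(R)$ by $C\sqrt\eta+o_P(1)$. The mesh can be arbitrarily small, which proves the first claim in (b).

For the second claim, repeat the argument on the graph induced by $\cI_b$, with $u=1-\varphi_b$. The estimates of Lemma~\ref{lem:sampling} hold on this subgraph. Now $u=0$ on $A_b$ and $(I+\rho L_b)u=1$ elsewhere, so $u_i(L_bu)_i\le1/\rho$ at every cell. Each box either lies in $A_b$, where $u$ vanishes, or is disjoint from $A_b$, where Eq.~\eqref{eq:equi} applies. Thus the oscillation of $u$ on $A_b(R)$ tends to zero, and $u$ vanishes on $A_b$.
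\end{proof}

\begin{lemma}
\label{lem:local}
Let the graph be admissible and let $\tau$ be bounded. Put $V_i^0=\mu_{B_i}$. Then $\max_{i\in A}\|\Vb_i-(SV^0)_i\|\to0$.
\end{lemma}

\begin{proof}
Given $\delta>0$, choose $s_*>0$ such that $\|V_i^\star-V_i^0\|\le\delta$ when $s_i\le s_*$. Put $v_i=\one\{s_i>s_*\}$ and $u=Sv$. Then $\|\Vb_i-(SV^0)_i\|\le\delta+Cu_i$.

Take $T=s_*/(2h)$. On the support of $\chi_T$ we have $\rho Lu=-u$. By Eq.~\eqref{eq:cacc},
\[
\|\chi_Tu\|^2\le\rho\,\cE(\chi_T)=O_P(\tau\nu h)=o_P(\nu).
\]
Hence $\sum_{j\in A(R')}u_j=o_P(\nu)$ for every fixed $R'$. Eq.~\eqref{eq:mean} and Lemma~\ref{lem:sampling}(c) give $\max_Au\le\tau(\delta+o_P(1))$. Let $\delta\to0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:full}}
\label{app:full}

\begin{proof}
Choose a mesh such that $2\varepsilon/h+2\eta\max_b\lambda_b\le1$ for large $N$. The first boxes of all branches are then linked to one another.

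(i) For $i\in A$, Lemma~\ref{lem:sampling}(b) gives $\|\Vb_i-V_i^\star\|=\rho\|(L\Vb)_i\|\le C\tau$ with high probability. Apply Eq.~\eqref{eq:risk}.

(ii) It suffices to treat $u=Sv$ with $v\in[0,1]^N$. Let $\bar u$ be the mean of $u$ over the first box of branch $+$. Fix $\delta>0$ and take $R'$ from Lemma~\ref{lem:sampling}(c) with $R=a$. Any two boxes in $A(R')$ are joined by a chain of linked boxes, so Lemma~\ref{lem:flat}(a) gives $\sum_{j\in A(R')}|u_j-\bar u|=o_P(\nu)$. By Eq.~\eqref{eq:mean},
\[
\max_{i\in A}|u_i-\bar u|\le\frac{1+\rho\,(o_P(\nu)+\delta\nu)}{1+c\tau}\le C\delta+o_P(1).
\]
This proves the first claim. The second follows from Eq.~\eqref{eq:risk}.

(iii) Put $m=a/\eta$, and let $c_1=\min\{1,c\eta\}$ with $c$ from Eq.~\eqref{eq:harnack}. For small $a$ we can take $\eta=a$, so that $m=1$. We prove the bound with the constant $c_1$. It suffices to do so along subsequences on which $\tau$ is bounded or tends to infinity, and the latter case follows from (ii).

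Let $\tau$ be bounded. By Lemma~\ref{lem:local}, we may replace $\Vb$ by $SV^0$ in Eq.~\eqref{eq:risk}. Put
\[
v_i=\langle\mu_{B_i}-\mu_-,\Delta^\star\rangle/\|\Delta^\star\|^2\in[0,1],\qquad u=Sv,
\]
and define $\bar u$ as in (ii). Every box in $A$ is reached from the first box of branch $+$ in at most $m$ links. Iterating Eq.~\eqref{eq:harnack} for $u$ and for $1-u=S(1-v)$ gives, for all $i,j\in A$,
\[
(1-u_i)+u_j\ge\Big(\frac{c_1\tau}{1+\tau}\Big)^m\big[(1-\bar u)+\bar u\big]=\Big(\frac{c_1\tau}{1+\tau}\Big)^m .
\]
Averaging over $i\in\cI_{r,+}$ and $j\in\cI_{r,-}$ gives the same lower bound for $1-\Delta_r(u)$. Finally, projection on $\Delta^\star$ shows that $\|\Delta_r(SV^0)-\Delta^\star\|\ge(1-\Delta_r(u))\|\Delta^\star\|$.
\end{proof}

\section{Proof of Theorem~\ref{thm:size}}
\label{app:size}

\begin{proof}
We omit the index $b$, except on $L_b$ and $A_b$, and extend $f$ by zero. Put $\Lambda=\xi/h$, so that $\Lambda^2=\tau\bar f\Gamma\to\infty$ and $h\Lambda\to0$. Let $n_*=N\bar f\xi=\nu\bar f\Lambda$.

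We first bound $\tn$ from above. Let $\psi(t)=e^{-(t-a)_+/\Lambda}$, evaluated at the cells of the branch. By Eq.~\eqref{eq:capacity}, $\tn\le Q(\psi)$. The substitution $t=\Lambda y$ gives
\begin{align*}
\E\|\psi\|^2&=\nu\Lambda\pi\int_0^\infty\psi(\Lambda y)^2f(\xi y)\,dy,\\
\rho\,\E[\psi^\top L_b\psi]&\le\frac{\tau\nu\pi^2}{\Lambda}\int_0^\infty\!\!\int_0^\infty K(\lambda z)\,\Lambda^2\big[\psi(\Lambda y+z)-\psi(\Lambda y)\big]^2f(\xi y)f(\xi y+hz)\,dz\,dy .
\end{align*}
For $\Lambda\ge a$, the last integrand is at most $f_{\max}^2z^2K(\lambda z)e^{-2(y-1)_+}$. It converges to $f(0)^2z^2K(\lambda z)e^{-2y}$. By dominated convergence, each of the two right sides is $(1+o(1))n_*/2$. Hence
\begin{equation}
\E Q(\psi)\le(1+o(1))\,n_*,
\label{eq:upper}
\end{equation}
and in particular $\tn=O_P(\nu\sqrt\tau)$.

For the lower bound, fix $\delta\in(0,1)$, a mesh $\eta$ and an integer $J\ge1$. Choose $s_*>0$ such that $\pi f\ge(1-\delta/2)\bar f$ on $[0,s_*]$. Consider the first $k_*=\lfloor s_*/(h\eta)\rfloor$ boxes of the branch. We have $k_*=O(N)$ and $\nu/\log N\to\infty$. By Chernoff's inequality and a union bound, all these boxes contain at least $n_0=(1-\delta)\bar f\eta\nu$ cells with high probability.

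Let $y_k$ be the mean of $\varphi$ over box $k$. All weights between boxes $k$ and $k+d$ are at least $c_d=K(\lambda(d+1)\eta)$. Define
\[
Y=\sum_{k<k_*}y_k^2,\qquad
Z=\sum_{d=1}^Jc_d\sum_{k<k_*-d}(y_k-y_{k+d})^2,\qquad
G=\sum_{d=1}^Jd^2c_d>0 .
\]
Jensen's inequality gives
\begin{equation}
\tn=Q(\varphi)\ge n_0Y+\rho n_0^2Z\ge2\sqrt{\rho n_0^3\,YZ}.
\label{eq:jensen}
\end{equation}
In particular $Y=O_P(\sqrt\tau)=o_P(k_*)$, because $h\sqrt\tau\to0$. Some index $k_1\le k_*-J$ therefore satisfies $\sum_{k_1\le k<k_1+J}y_k^2=o_P(1)$. By Lemma~\ref{lem:flat}(b), $y_k\to1$ for $k<J$. Telescoping, we obtain for $1\le d\le J$
\[
\sum_{k<k_1}(y_k-y_{k+d})(y_k+y_{k+d})=\sum_{k<d}y_k^2-\sum_{k_1\le k<k_1+d}y_k^2=d+o_P(1).
\]
Multiply by $dc_d$, sum over $d$, and apply the Cauchy--Schwarz inequality. This gives $G+o_P(1)\le\sqrt{4GYZ}$. By Eq.~\eqref{eq:jensen},
\[
\tn\ge(1-o_P(1))\sqrt{\rho n_0^3G}=(1-o_P(1))\,(1-\delta)^{3/2}\,(\eta^3G/\Gamma)^{1/2}\,n_* .
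\]
The quantity $\eta^3G=\sum_{d\le J}\eta\,(d\eta)^2K(\lambda(d+1)\eta)$ is a Riemann approximation of $\int_0^\infty z^2K(\lambda z)\,dz=\Gamma$. Taking $\delta$ and $\eta$ small and $J\eta$ large, we conclude that $\tn\ge(1-o_P(1))n_*$.

Let $X=Q(\psi)/n_*\ge\tn/n_*$. The lower bound gives $\E(1-X)_+\to0$, and Eq.~\eqref{eq:upper} then gives $\E(X-1)_+\to0$. Thus $X\to1$ and $\tn/n_*\to1$. By Eq.~\eqref{eq:capacity},
\[
\|\psi-\varphi\|^2\le Q(\psi)-\tn=o_P(n_*).
\]
Since $0\le\psi(t)-e^{-t/\Lambda}\le(a/\Lambda)\psi(t)$, this proves the claim about the profile.

It remains to show $\tmu\to\mu$. Fix any $s_*>0$ and let $\chi$ be the restriction of $\chi_T$ to the branch, with $T=s_*/(2h)$. For large $N$, the function $1-\chi$ vanishes on $A_b$, so it is orthogonal to $\zeta$. Hence
\[
\sum_{s_i>s_*}\varphi(i)\le(\one-\chi)^\top\varphi=\rho\,\chi^\top L_b\varphi\le\sqrt{\rho\,\cE(\chi_T)\,\tn}.
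\]
By Eq.~\eqref{eq:cutoff}, $\rho\,\cE(\chi_T)/\tn=O_P(h\sqrt\tau)=o_P(1)$. The probability vector $\varphi/\tn$ therefore concentrates on $\{s_i\le s_*\}$ for every $s_*>0$. The claim follows because the velocity is bounded and continuous at $0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Let $\beta(R)$ be the total weight between $A_+(R)$ and $A_-(R)$. We first show that it accounts for almost all of $\beta$.

\begin{lemma}
\label{lem:tight}
Under the hypotheses of Theorem~\ref{thm:main}, for every $\delta>0$ there is an $R$ such that
\[
\limsup_{N\to\infty}\mathbb P\big[\beta-\beta(R)>\delta\beta\big]\le\delta .
\]
\end{lemma}

\begin{proof}
Suppose $\varepsilon=O(h)$. If $K$ has compact support, then $\beta=\beta(R)$ for large $R$ by Eq.~\eqref{eq:geom2}. Otherwise $K$ is positive everywhere, and Lemma~\ref{lem:sampling}(a) gives $\beta\ge c\nu^2$ with high probability. By Eq.~\eqref{eq:geom2},
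\[
\E[\beta-\beta(R)]\le C\nu^2\int_R^\infty x\,K((cx-C)_+)\,dx .
\]
The integral tends to zero as $R\to\infty$, and Markov's inequality applies.

In the Gaussian case, put $\bar\varepsilon=\varepsilon/h$ and $g(t,t')=\theta_+t+|\theta_-|t'$. The weight between positions $th$ on branch $+$ and $t'h$ on branch $-$ is
\[
\exp\big(-2\bar\varepsilon^2-2\bar\varepsilon g(t,t')\big)\,\Phi(t,t'),\qquad
\Phi=\exp\big(-\tfrac12[(t-t')^2+g^2]\big).
\]
The function $\Phi$ is integrable and does not depend on $N$. Let $w_*=\exp(-2\bar\varepsilon^2-2\bar\varepsilon g(a,a))$. The pairs in $A_+\times A_-$ give $\beta\ge cw_*\nu^2$ with high probability. For large $R$, we have $g\ge g(a,a)$ outside $[0,R]^2$. Therefore
\[
\E[\beta-\beta(R)]\le Cw_*\nu^2\iint_{[0,\infty)^2\setminus[0,R]^2}\Phi,
\]
and Markov's inequality applies again.
\end{proof}

In the Gaussian case, the same formula for the weights shows that, with high probability,
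\begin{equation}
c\,\nu^2e^{-2\bar\varepsilon^2-C\bar\varepsilon}\le\beta,
\qquad\text{and that}\qquad
\beta=O_P\big(\nu^2e^{-2\bar\varepsilon^2}\big).
\label{eq:gauss}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Apply Theorem~\ref{thm:block}(ii) with $A_b'=A_b(R)$, where $R$ is given by Lemma~\ref{lem:tight}. By Lemma~\ref{lem:flat}(b), $\Omega\to0$ and $\min_{A_\pm(R)}\varphi_\pm\to1$. Hence $\vartheta\le2\delta$ with probability at least $1-\delta-o(1)$. Since $\delta$ is arbitrary, (i) follows.

(ii) For constant velocities, $\tmu_\pm=\mu_\pm$. Under (H), Theorem~\ref{thm:size} gives $\tmu_\pm\to\mu_\pm$. In both cases (i) yields $\Delta_r(\Vb)=\Delta^\star/(1+\kappa)+o_P(1)$ uniformly in $r$. Substitute this into Eq.~\eqref{eq:risk}.

(iii) Every subsequence has a further subsequence on which $\tau$ is bounded or tends to infinity. It suffices to prove the equivalence in these two cases, and (ii) covers the second. So let $\tau$ be bounded.

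With high probability, $\tn_b\ge|A_b|\ge c\nu$. Using a cutoff $\chi_T$ with fixed $T\ge\max\{a,1\}$ in Eq.~\eqref{eq:capacity} gives $\tn_b=O_P(\nu)$. Hence
\[
\kappa\to0\quad\Longleftrightarrow\quad\rho\beta/\nu\to0 .
\]
Let $e_i=\sum_{j:B_j\ne B_i}S_{ij}$ be the weight that cell $i$ places on the opposite branch, and let $\bar e_{r,\pm}$ be its mean over $\cI_{r,\pm}$. By Lemma~\ref{lem:local} and Eq.~\eqref{eq:risk},
\begin{equation}
\cR_N=\|\Delta^\star\|^2\sum_r\omega_r(\bar e_{r,+}+\bar e_{r,-})^2+o_P(1).
\label{eq:leak}
\end{equation}

Suppose $\rho\beta/\nu\to0$. Put $u=S\one_{\cI_+}$, so that $e=1-u$ on $\cI_+$ and $e=u$ on $\cI_-$. Summing the equation for $u$ over either branch gives
\[
\sum_{i\in\cI_b}e_i=\rho\sum_{i\in\cI_+,\,j\in\cI_-}w_{ij}(u_i-u_j)\le\rho\beta=o_P(\nu).
\]
For any fixed mesh, all box means of $e$ in $A$ therefore tend to zero. Since $\one_{\cI_+}$ is constant on boxes, Eq.~\eqref{eq:equi} gives $\max_Ae\le C\sqrt\eta+o_P(1)$. Letting $\eta\to0$ and using Eq.~\eqref{eq:leak}, we obtain $\cR_N\to0$.

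Conversely, suppose that $\mathbb P[\rho\beta\ge\delta\nu]\ge\delta$ along a subsequence, for some $\delta\in(0,1)$. Fix a mesh, and take $R$ from Lemma~\ref{lem:tight} with $\delta/4$ in place of $\delta$. For large $N$ in the subsequence, there is an event of probability at least $\delta/2$ on which Lemma~\ref{lem:sampling} holds and $\rho\beta(R)\ge\delta\nu/2$. From now on, constants may depend on $\delta,R,\eta$ and $\sup\tau$.

On this event $\beta(R)\le C\nu^2$, so $\tau\ge c$. The term $k=1$ of Eq.~\eqref{eq:neumann} gives
\[
\sum_{i\in A_+(R)}e_i\ge\sum_{i\in A_+(R),\,j\in A_-(R)}\frac{\rho w_{ij}}{(1+\rho d_i)(1+\rho d_j)}\ge c\nu .
\]
Some box in $A_+(R)$ therefore has mean at least $c$. On $\cI_+$ we have $e=S\one_{\cI_-}$. Applying Eq.~\eqref{eq:harnack} along a chain of at most $R/\eta$ links gives $\min_{A_+}e\ge c'>0$. By Eq.~\eqref{eq:leak}, $\cR_N$ does not tend to zero.
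\end{proof}

\end{document}
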